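\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Zs}{\mathbb{Z}}
\begin{document}

\title{Overfitting in Swarm Defense: An Engagement for Which No Quadrature Rule Is Consistent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Defenses against a swarm with uncertain parameters are computed by replacing the parameter distribution with a quadrature rule. This is consistent for smooth dynamics. We show that it can fail completely for the Reynolds model, whose forces switch off at fixed radii. For every $\varepsilon>0$ we construct an engagement on a line, with two attackers, one slow defender, one uncertain parameter and tuned constants. Any finite set of parameter values can be defended with loss probability at most $\varepsilon$. Yet every control for which the equations of motion have classical solutions has expected loss at least $1-\varepsilon$. In a variant with an effort cost a good defense exists, but all nearly optimal solutions of every positive-weight discretization fail. For each fixed number of nodes, both effects persist in smooth models that depend on this number, and there the discretized Hamiltonian is within $\varepsilon$ of zero.
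\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{defender} facing a hostile swarm seldom knows the gains and ranges in the swarm's control law. Walton, Kaminer, Gong, Clark and Tsatsanifos \cite{source} therefore place a prior on these parameters and minimize the expected probability of losing a High Value Unit (HVU). They discretize the prior with $M$ quadrature nodes, prove that the discretized Hamiltonians converge, and choose $M$ by checking that the computed Hamiltonian is close to zero.

The theory behind this method is by now well developed. Consistency is known for quadrature \cite{phelps14}, for random samples \cite{phelps16} and for general finite sub-ensembles \cite{scagliotti}. For control-affine systems there are also Monte Carlo rates \cite{melnikov} and limit theorems \cite{javeed,aronna}. All of these results assume dynamics that are at least Lipschitz in the state. The two swarm models simulated in \cite{source} are not, since their forces jump when an agent crosses an interaction radius. One might expect that averaging over the parameter makes these jumps harmless, and that the theorems extend to such models.

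In this paper we show that, for the Reynolds model \cite{reynolds} as used in \cite{source}, consistency does not extend. We give a single instance in which every discretization predicts that the HVU almost certainly survives, although every feasible defense almost certainly loses it. We then show that discretization can reject a good defense in favor of a nearly worst possible one. Finally, for any fixed $M$, both failures survive a slight smoothing of the forces, and the Hamiltonian check does not detect them. The instances are one-dimensional and specially tuned. They do not contradict the theorem of \cite{source}, and we make no claim about the simulations reported there.

The closest negative results that we know concern other settings. Tian and Royset \cite{tian} show that uniform laws of large numbers fail for subdifferentials. Their integrands are Lipschitz, so optimal values still converge. The scenario approach to minimax problems can be inconsistent when the decision set is not compact \cite{assif}, and time discretization of discontinuous dynamics can give wrong gradients \cite{stewart}. The principle behind our example is classical: the functions $\theta\mapsto\sin q\theta$ have infinite capacity to fit samples \cite{vapnik}. We also use two familiar effects from nonsmooth dynamics, fast relay oscillations \cite{johansson} and grazing \cite{nordmark}. What is new is that the swarm's own rules generate such a family in fixed time with bounded forces, together with a lower bound over all feasible controls.

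Section~\ref{sec:model} describes the model and Section~\ref{sec:problem} the optimization problems. Section~\ref{sec:results} states the results. Section~\ref{sec:example} works out the engagement on which they rest, and the final section lists open questions. The proofs are in the Appendix.

\section{Modeling the Engagement}\label{sec:model}

\subsection{Swarm and Defender Model}

Two attackers $x_1,x_2$ and one defender $y$ move on a line for $t\in[0,7]$. The HVU is at position $30$. A \emph{control} is a measurable function with $|u(t)|\le\nu$, and
\[
\dot y=u,\qquad y(0)=0 .
\]
The attackers follow the Reynolds model with target tracking and herding of \cite[Secs.~II and V-B]{source}, with optional drag. For $j=1,2$ and $k=3-j$,
\begin{align}
\ddot x_j={}&\sgn(30-x_j)-K_2\dot x_j\notag\\
&+\bigl[w_{al}(\dot x_k-\dot x_j)+\tfrac12(x_k-x_j)\bigr]\ind{|x_1-x_2|<r_{coh}}\notag\\
&+\theta\,\sgn(x_j-x_k)\ind{|x_1-x_2|<35}\notag\\
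&+18\,\sgn(x_j-y)\ind{|x_j-y|<25}.\label{eq:model}
\end{align}
The four lines are tracking and drag, alignment and cohesion, separation, and herding. The only uncertain parameter is the separation intensity $\theta$. It is uniformly distributed on a compact interval $\Theta$ of positive length. Table~\ref{tab} collects the other constants.

\begin{table}[h]
\centering
\begin{tabular}{c||c|c|}
Parameter & Value & Meaning\\ \hline
$K_1$ & $1$ & \emph{tracking intensity}\\ \hline
$K_2$, $w_{al}$ & in $[0,\gamma_0]$ & \emph{drag, alignment}\\ \hline
$w_{coh}$ & $1/2$ & \emph{cohesion intensity}\\ \hline
$r_{coh}=r_{al}$ & see \eqref{eq:rcoh} & \emph{cohesion, alignment range}\\ \hline
$r_{sep}$ & $35$ & \emph{separation range}\\ \hline
$w_I$, $r_I$ & $18$, $25$ & \emph{herding intensity, range}\\ \hline
\noalign{\smallskip}
\end{tabular}
\caption{Fixed Parameter Values}\label{tab}
\end{table}

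Here $\gamma_0>0$ is a small absolute constant. Put $\gamma=(K_2+2w_{al})/3$ and $\omega=(1-9\gamma^2/4)^{1/2}$, and let $R$ solve
\begin{equation}\label{eq:R}
\ddot R+3\gamma\dot R+R=1,\qquad R(0)=\dot R(0)=0 .
\end{equation}
Then $\dot R=e^{-3\gamma t/2}\sin(\omega t)/\omega$. On $[-1,6]$ the function $R$ attains its minimum $0$ only at $t=0$, and its maximum
\[
R_*=1+e^{-3\gamma\pi/(2\omega)}\ge 3/2
\]
only at $t=\pi/\omega$. For a small \emph{detuning} $\eta\ge0$ we set
\begin{equation}\label{eq:rcoh}
r_{coh}=35+R_*-\eta .
\end{equation}

Define a center coordinate $c$ and a gap coordinate $\rho$ by
\[
x_1=-10+c-\rho/2,\qquad x_2=25+c+\rho/2 .
\]
The initial state does not depend on $\theta$. We take $(\rho,\dot\rho)(0)=(R,\dot R)(-1)$. For $(c,\dot c)(0)$ we take the values at $t=0$ of the solution of $\ddot c+K_2\dot c=1$ with $c(1)=0$, $\dot c(1)=4$.

\subsection{Attrition Model}

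We use single-shot destruction \cite{source,rapid}. The survival probabilities $P_0$ of the HVU, $P_1$ of the defender and $Q_j$ of the attackers start at $1$ and obey
\begin{align*}
\dot P_0&=-P_0\textstyle\sum_jQ_j\,d_A(x_j-30),\\
\dot P_1&=-P_1\textstyle\sum_jQ_j\,d_A(x_j-y),\\
\dot Q_j&=-Q_jP_1\,d_D(x_j-y).
\end{align*}
The damage rates are $d_A(r)=\sigma^{-1}\psi(r^2/\sigma)$ and $d_D(r)=2\psi(r^2/2)$, with $0<\sigma\le1$. The profile $\psi$ is any smooth function on $[0,\infty)$ with bounded derivative, $\psi(0)>0$ and $0\le\psi(r)\le e^{-r}$. The standard normal tail $\Phi(-r)$ qualifies, and so do suitable profiles with compact support. The \emph{loss} is $1-P_0(7)$.

With $K_2$, $w_{al}$ and $\psi$ fixed, an \emph{instance} is a choice of $\Theta$, $\nu$, $\sigma$ and $\eta$.

\section{Problem Formulation}\label{sec:problem}

\subsection{Solutions and Feasible Controls}

A \emph{classical} solution has Lipschitz velocities and satisfies \eqref{eq:model} for almost every $t$. This is the notion used in \cite{source}, except that we require no regularity in $\theta$. A control is \emph{feasible} if a classical solution exists for every $\theta$. In our instances the feasible controls will be exactly those with $y(1)\ne0$. The others admit no classical solution for any $\theta$.

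System \eqref{eq:model} contains step functions of $x_1-x_2$, $x_j-y$ and $x_j-30$. In a \emph{generalized} solution each of these may take, at a jump, any value between its one-sided limits. Both equations use the same values. Classical solutions and Filippov solutions \cite{filippov} are generalized solutions.

Let $L(u,\theta)$ be the least loss over all generalized solutions. Our lower bounds on $L$ thus hold for every solution. We will use upper bounds on $L$ only where the generalized solution is unique and classical.

A \emph{$\delta$-smoothing} of \eqref{eq:model} is obtained in two steps. First change the coefficients, the radii and the attackers' initial state by at most $\delta$. Then convolve each step function with a smooth probability density supported in $[-\delta,\delta]$. The resulting dynamics are smooth with bounded trajectories, and satisfy the regularity conditions of \cite[Assumption~2]{source}.

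\subsection{The Defense Problem and Its Discretization}

\noindent\textbf{Problem SD.} Over feasible controls, minimize
\[
J(u)=\frac1{|\Theta|}\int_\Theta L(u,\theta)\,d\theta .
\]

A \emph{rule} consists of nodes $\theta_1,\dots,\theta_M\in\Theta$ and weights $\alpha_i\ge0$ with sum $1$. Gauss rules, trapezoid rules and every realization of a Monte Carlo sample are examples.

\medskip
\noindent\textbf{Problem SD$^{\mathbf M}$.} Over feasible controls, minimize
\[
J^M(u)=\sum_{i=1}^M\alpha_iL(u,\theta_i).
\]

We also consider the versions with an effort cost,
\[
I=J+\int_0^7u^2\,dt,\qquad I^M=J^M+\int_0^7u^2\,dt .
\]
For a smoothed system the discretized problem is a standard optimal control problem. We write $H^M$ for its Pontryagin Hamiltonian, the quantity monitored in \cite{source}.

\section{Inconsistency of the Discretization}\label{sec:results}

Fix $\varepsilon\in(0,1)$, any $K_2,w_{al}\in[0,\gamma_0]$ and any profile $\psi$ as above. The first result concerns optimal values.

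\begin{theorem}\label{thm:value}
There is an instance with $\eta=0$ in which
\begin{itemize}
\item[(a)] for every finite set $S\subset\Theta$, some feasible constant control has a unique solution, with loss at most $\varepsilon$, at every $\theta\in S$;
\item[(b)] every feasible control has $J(u)\ge1-\varepsilon$.
\end{itemize}
Hence $\inf J^M\le\varepsilon$ for every rule, while $\inf J\ge1-\varepsilon$.
\end{theorem}

The instance is chosen before the rule and before $M$. Since losses lie in $[0,1]$, the gap is essentially as large as possible. If $\psi$ has compact support, the proof gives loss exactly zero in (a). The controls in (a) are then exact minimizers of $J^M$, and $\inf J^M\le0$ for arbitrary real weights.

In Theorem~\ref{thm:value} the prediction is wrong, but no good defense is missed. The next result shows that one can be.

\begin{theorem}\label{thm:regret}
There are an instance with $\eta=0$ and a tolerance $\zeta>0$ with the following properties. Some feasible control has $I(u)\le\varepsilon$. However, for every rule and every feasible control,
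\[
I^M(u)\le\inf I^M+\zeta\quad\Longrightarrow\quad J(u)\ge1-\varepsilon .
\]
\end{theorem}

For a bounded number of nodes, the same conclusions hold without discontinuities, without exact tuning and without excluding any control.

\begin{theorem}\label{thm:smooth}
For each of the two instances above there is $B>1$ such that, for every $M$ and every $\eta\in(0,B^{-M}]$, there is $\delta_0>0$ with the following property. Take the system with detuning $\eta$, or any $\delta$-smoothing of it with $0<\delta\le\delta_0$, and admit all controls. Then for every rule with at most $M$ nodes:
\begin{itemize}
\item[(a)] in the first instance, $\inf J^M\le\varepsilon$ and $\inf J\ge1-\varepsilon$;
\item[(b)] in the second, the conclusions of Theorem~\ref{thm:regret} hold with the same $\zeta$;
\item[(c)] if the system is smoothed, the discretized problem in (a) or (b) has an optimal control, and along every optimal control $H^M$ equals, almost everywhere, a constant in $[0,\varepsilon]$.
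\end{itemize}
\end{theorem}

The smooth systems in Theorem~\ref{thm:smooth} share their horizon, prior, weapons and speed limit, and have uniformly bounded forces. No convergence rate, however slow, can therefore depend on these quantities alone.

Part (c) has a simple explanation. Evaluating the Hamiltonian at the final time gives
\begin{equation}\label{eq:H}
H^M=-\sum_i\alpha_i\dot P_0(7,\theta_i).
\end{equation}
A small value shows that the HVU is under little fire at the final time, at the nodes. It need not say anything about the remaining parameter values.

\begin{remark}\label{rem:feasible}
The word ``feasible'' matters in Theorems~\ref{thm:value} and~\ref{thm:regret}. If $\eta=0$ and $y(1)=0$, the generalized solutions slide along $\rho=0$ and are later not unique. The HVU survives along some of them and is lost along others, so the model does not determine the outcome. Some control with non-unique solutions is unavoidable. Suppose that every control had a unique generalized solution for almost every $\theta$. Lemma~\ref{lem:closure} below would give $L(u_M,\theta_M)\to L(u,\theta)$ for almost every $\theta$, whenever $u_M\to u$ weakly and $\theta_M\to\theta$. For rules converging weakly to the prior, the extended continuous mapping theorem would give $J^M(u_M)\to J(u)$. By weak compactness, the infima over all controls would converge.
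\end{remark}

\section{Example Engagement}\label{sec:example}

Suppose that $y-25<x_1<y<x_2<30$ and $\rho<R_*-\eta$. Write $h=\ind{x_2-y<25}$. Then \eqref{eq:model} becomes
\begin{align}
\ddot c+K_2\dot c&=9h-8,\label{eq:c}\\
\ddot\rho+3\gamma\dot\rho+\rho&=18h-17+2\theta\ind{\rho<0}.\label{eq:rho}
\end{align}

\subsection{Reference Motion}

Take $K_2=w_{al}=\eta=0$ and $y\equiv0$. The following generalized solution has three stages, with $h=1,0,1$.

\emph{Stage 1}, with $t'=t-1\in[-1,0]$:
\[
c=4t'+t'^2/2,\qquad\rho=1-\cos t' .
\]

\emph{Stage 2}, with $t\in[1,2]$:
\[
c=4(t-1)(2-t),\qquad\rho=0 .
\]

\emph{Stage 3}, with $t'=t-2\in[0,5]$:
\[
c=-4t'+t'^2/2,\qquad\rho=1-\cos t' .
\]
Throughout, $-19\le x_1\le-9$ and $17\le x_2\le26$. Since $1-\cos t'\le t'^2/2$, we have $x_2=25$ only at $t=1$ and $t=2$, where $\dot x_2=4$ and $\dot x_2=-4$. The defender sits between the attackers, and cohesion keeps attacker 2 away from the HVU.

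At $t=2+\pi$ the gap touches $r_{coh}=37$, and a second branch begins, on which the mutual forces vanish. At that time $x_2=26-4\pi+\pi^2/2\approx18.37$, $x_1=x_2-37$, and both velocities are $\pi-4$. Attacker 2 then has acceleration $19$. It reaches $25$ in less than $0.9$ time units, with speed between $15$ and $16$, and passes the HVU less than $1/3$ later. This is before $t=6.4$, and its speed stays below $17$. Attacker 1 has acceleration $-17$ and crosses $-25$ with speed above $14$. Neither turns back before $t=7$.

\subsection{Mechanism}

If the defender drifts slightly, the attackers bounce rapidly on the separation boundary during Stage 2. The defender sets the amplitude of the bouncing, and with it the overall frequency scale. The period also depends on $\theta$. The phase at the end of Stage 2 decides which branch is taken, and only a short window of phases is safe. By Dirichlet's approximation theorem, a suitable drift places any finite set of nodes in this window. For every small drift, however, most of $\Theta$ falls outside it.

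\section{Conclusions}

For the Reynolds model, refining the parameter grid need not bring the computed value or the computed defense closer to the truth. For nearby smooth models, a small Hamiltonian does not show that the grid is fine enough. Evaluating the computed control at fresh, independent parameter values does expose the failure in our examples, and is a natural complement to the Hamiltonian check.

Several questions remain. Failure for all $M$ at once is proved here only for tuned constants, and we do not know whether it occurs on an open set of them. We also do not know whether it occurs when the defender may leave the line, or in the artificial potential model of \cite{source}.

\appendix[Proofs of Theorems \ref{thm:value}--\ref{thm:smooth}]

\subsection{Assumptions and Definitions}

Put $\beta=\varepsilon/10$, $b=2\theta-17$ and
\[
\Theta_0=\{\theta:\ \beta\le b\le2\beta\}.
\]
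We work with $\theta\in\Theta_0$. Constants in $O(\cdot)$ depend only on $\beta$, and $\nu$ and $\eta$ are small in terms of $\beta$. The motion does not depend on $\sigma$, which is chosen afterwards.

For given $(u,\theta)$, the pair of attackers is \emph{held} if the generalized solution is unique, is classical, and has $x_1<x_2\le27$ throughout. In that case
\begin{equation}\label{eq:held}
L(u,\theta)\le\ell:=14\sigma^{-1}e^{-9/\sigma}.
\end{equation}
Moreover $L=0$ if $\psi$ has compact support and $\sigma$ is small.

The pair is \emph{split} if, in every generalized solution, $|\dot x_2|\le20$ and $x_2$ reaches $30$ before $t=6.5$. Choose $r_0\in(0,1]$ with $\psi\ge\psi(0)/2$ on $[0,r_0^2]$. Attacker 2 then spends time at least $r_0\sqrt\sigma/20$ within distance $r_0\sqrt\sigma$ of the HVU. Since $Q_2\ge e^{-14}$,
\begin{equation}\label{eq:split}
L(u,\theta)\ge1-\exp(-C_\psi\sigma^{-1/2})
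\end{equation}
with $C_\psi>0$ depending only on $\psi$.

We need the following standard closure property (compare \cite{filippov}).

\begin{lemma}\label{lem:closure}
Fix an instance. Let $\delta_n\to0$, $\theta_n\to\theta$, and $u_n\to u$ weakly in $L^2$. For each $n$ take the solution of a $\delta_n$-smoothing, or a generalized solution of \eqref{eq:model}, with data $(u_n,\theta_n)$. Along a subsequence, positions, velocities and survival probabilities converge uniformly to those of a generalized solution with data $(u,\theta)$.
\end{lemma}

\begin{IEEEproof}
The right side of \eqref{eq:model} grows at most linearly, so positions, velocities and accelerations are uniformly bounded. Pass to a subsequence along which the states converge uniformly and the values of the step functions, as functions of $t$, converge weakly. At a time when the limiting argument of a step function is not a jump, these values converge to the value of the step function. At a time when it is a jump, they eventually lie between the one-sided limits. The weak limit inherits both properties almost everywhere. Each step function multiplies a uniformly convergent factor, so the integrated equations pass to the limit.
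\end{IEEEproof}

In particular, generalized solutions exist, the least loss is attained, and $L(u,\cdot)$ is lower semicontinuous, hence measurable.

\subsection{Analysis of the Motion}

Let $Z_b$ be the function of period
\[
p_b=2/17+2/b
\]
given by
\[
Z_b(\xi)=
\begin{cases}
\xi-\frac{17}2\xi^2,&0\le\xi\le\frac2{17},\\[2pt]
-\frac b2\bigl(\xi-\frac2{17}\bigr)(p_b-\xi),&\frac2{17}\le\xi\le p_b .
\end{cases}
\]
Both $Z_b$ and $Z_b'$ are Lipschitz. The next lemma follows the phase of the bouncing through about $1/A$ periods with total error $O(A)$, using a clock that does not depend on $\theta$.

\begin{lemma}\label{lem:bounce}
Let $\rho$ solve \eqref{eq:rho} with $h=0$, $\rho(t_0)=0$ and $\dot\rho(t_0)=A$, where $A>0$ is small. Put
\[
a(t)=Ae^{-\gamma(t-t_0)},\qquad\xi(t)=\int_{t_0}^t\frac{dt'}{a(t')} .
\]
On $[t_0,t_0+2]$ the solution is unique, has finitely many zeros, all simple, and satisfies
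\[
\frac{\rho}{a^2}=Z_b(\xi)+O(A),\qquad\frac{\dot\rho}{a}=Z_b'(\xi)+O(A).
\]
\end{lemma}

\begin{IEEEproof}
When $h=0$, the energy
\begin{equation}\label{eq:E}
E=\tfrac12\dot\rho^2+\tfrac12\rho^2+\max(17\rho,-b\rho)
\end{equation}
satisfies $\dot E=-3\gamma\dot\rho^2$ almost everywhere. This holds for generalized solutions too, because $\dot\rho=0$ almost everywhere on $\{\rho=0\}$. Thus $|\dot\rho|\le A$ and $\rho=O(A^2)$.

Consider an arc that leaves a zero of $\rho$ with speed $v>0$. On it, $r=|\rho|$ solves $\ddot r+3\gamma\dot r+r=-g$, where $g=17$ if $\rho>0$ and $g=b$ if $\rho<0$. Since $\ddot r=-g+O(A)$, the arc returns to zero after a time $\Delta=O(A)$, with some speed $v_+>0$.

Measuring time from the start of the arc gives $r=v\dot R-gR$. Measuring it from the end gives $r=-v_+\dot R-gR$. Evaluating each formula at the other endpoint, we get
\[
v=\tfrac12g\Delta\,e^{G(\Delta)},\qquad v_+=\tfrac12g\Delta\,e^{G(-\Delta)},
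\]
where $G(t)=\log\bigl(2R(t)/(t\dot R(t))\bigr)$. Since $R=t^2/2-\gamma t^3/2+O(t^4)$, the function $G$ is analytic at $0$ and $G(t)=\gamma t/2+O(t^2)$. Even powers cancel in $G(-\Delta)-G(\Delta)$. Therefore
\begin{equation}\label{eq:arc}
v_+=ve^{-\gamma\Delta+O(\Delta^3)},\qquad
\Delta=\frac{2v}{g}e^{-\gamma\Delta/2+O(\Delta^2)} .
\end{equation}

Let $t_n$ be the successive zeros, and let $v_n,\Delta_n,g_n$ be the data of the arc starting at $t_n\le t_0+2$. As $\sum\Delta_n^3=O(A^2)\sum\Delta_n=O(A^2)$, the first relation gives
\[
v_n=a(t_n)\bigl(1+O(A^2)\bigr).
\]
Each $\Delta_n$ is thus at least a constant times $A$, and there are $O(1/A)$ arcs. All crossings are transversal, so the solution is unique. The second relation in \eqref{eq:arc} gives
\[
\xi(t_{n+1})-\xi(t_n)=\frac{\Delta_ne^{\gamma\Delta_n/2+O(\Delta_n^2)}}{a(t_n)}=\frac2{g_n}+O(A^2).
\]
Summing, $\xi(t_n)$ is within $O(A)$ of the $n$th positive zero of $Z_b$.

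Finally, at a time $t=t_n+t'$ on an arc,
\begin{align*}
r&=v_nt'-\tfrac12g_nt'^2+O(A^3),\\
\dot r&=v_n-g_nt'+O(A^2).
\end{align*}
Here $v_n/a(t)=1+O(A)$ and $t'/a(t)=\xi(t)-\xi(t_n)+O(A)$. The claim follows because $Z_b$ and $Z_b'$ are Lipschitz.
\end{IEEEproof}

We can now reduce the effect of an arbitrary control to one number.

\begin{lemma}\label{lem:engage}
If $y(1)=0$, no $\theta$ admits a classical solution, and if also $\eta>0$ the pair is split for every $\theta$.

If $y(1)\ne0$, the control is feasible. There is then a number $\Xi>0$, independent of $\theta$ and $\eta$, with $1/\Xi=O(|y(1)|)$ and such that the pair is
\begin{itemize}
\item[(a)] split if $\dist(\Xi,p_b\Zs)\ge1$;
\item[(b)] held if $\dist(\Xi-\frac1{17},p_b\Zs)<\frac1{200}$ and $\eta\le(60\,\Xi)^{-2}$.
\end{itemize}
For constant controls $u\equiv\mu\in(0,\nu]$, the number $\Xi(\mu)$ is continuous in $\mu$.
\end{lemma}

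\begin{IEEEproof}
Along both branches of the reference motion, every switching surface other than $\rho=0$ and $\rho=R_*$ is either avoided or crossed at nonzero speed. These properties, and the strict bounds $x_2<27$ on the first branch and $|\dot x_2|<20$ with arrival before $6.5$ on the second, persist under small changes of the coefficients, of the data at the start of each stage, and of $y$ in Lipschitz norm. We choose $\gamma_0$, and then $\nu$ and $\eta$, accordingly. The time $2$ is replaced by a nearby time $t_*$ depending on $K_2$. It remains to follow an arbitrary generalized solution near the two exceptional surfaces.

\emph{Stage 1.} When $h=1$ and $(\rho,\dot\rho)$ is near the origin,
\begin{equation}\label{eq:convex}
1/2\le\ddot\rho\le20,
\end{equation}
whatever value the step function in \eqref{eq:rho} takes. Hence $\rho=R(t-1)$ until attacker 2 leaves the herding range, even if this happens after $t=1$. Along this motion $x_2-y$ equals $25-y(1)$ at $t=1$ and has derivative at least $2$ nearby. The exit time is therefore $\tau_1=1+s$, where $s=O(|y(1)|)$, and $s=0$ exactly when $y(1)=0$. Nothing so far depends on $\theta$.

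\emph{Stage 2.} Now $h=0$. The energy \eqref{eq:E} starts at $O(s^2)$ and does not increase, so $\rho=O(s^2)$ and $\dot\rho=O(s)$. The function $c$ solves $\ddot c+K_2\dot c=-8$ and does not depend on $\theta$. Continue it past $t_*$, and let $\bar\tau$ be the zero of $c-y$ near $t_*$. Since $x_2-y-25=c-y+\rho/2$, attacker 2 re-enters the range transversally at a time
\begin{equation}\label{eq:tau2}
\tau_2=\bar\tau+O(|\rho(\tau_2)|)=t_*+O(\nu).
\end{equation}

If $s=0$, then $E=0$ and $\rho\equiv0$ on $[\tau_1,\tau_2]$. For a classical solution, \eqref{eq:rho} would read $0=-17$. So none exists.

If $s\ne0$, then $\rho(\tau_1)=R(s)>0$. Continue the solution of $\ddot\rho+3\gamma\dot\rho+\rho=-17$ backwards from $\tau_1$ to its preceding zero $t_0=\tau_1+O(s)$. Its slope there is some $A>0$ with $A=O(s)$. Neither $t_0$ nor $A$ depends on $\theta$. Apply Lemma~\ref{lem:bounce} and set $\Xi=\xi(\bar\tau)$. Since $\bar\tau-t_0$ is close to $1$ and $\gamma$ is small,
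\begin{equation}\label{eq:sizes}
\Xi\ge\frac1{2A},\qquad a_2:=a(\tau_2)\ge\frac A2\ge\frac1{4\Xi}.
\end{equation}
By \eqref{eq:tau2}, $\tau_2-\bar\tau=O(A^2)$, so $\xi(\tau_2)=\Xi+O(A)$. Thus
\begin{equation}\label{eq:phase}
\Bigl(\frac{\rho(\tau_2)}{a_2^2},\frac{\dot\rho(\tau_2)}{a_2}\Bigr)=\bigl(Z_b(\Xi),Z_b'(\Xi)\bigr)+O(\nu).
\end{equation}
For $u\equiv\mu>0$, the times $\tau_1,t_0,\bar\tau$ are simple zeros of functions that depend continuously on $\mu$. Hence $A$ and $\Xi$ are continuous in $\mu$.

\emph{Stage 3.} Again $h=1$, and $(\rho,\dot\rho)(\tau_2)=O(\nu)$. By \eqref{eq:convex}, $\rho$ is at first strictly convex. It vanishes at most twice, is uniquely determined, and after a time $O(\nu)$ is positive and increasing. From then on it solves the differential equation in \eqref{eq:R}. The extension of this linear solution has a local minimum $m=O(\nu)$ at a time $\tau_3=\tau_2+O(\nu)$. Therefore
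\begin{equation}\label{eq:m}
\rho(t)=m+(1-m)R(t-\tau_3)
\end{equation}
until $\rho$ reaches $R_*-\eta$. The maximum of the right side is $R_*-m(R_*-1)$. There are three cases.

If $m(R_*-1)>\eta$, then \eqref{eq:m} stays in $(0,R_*-\eta)$ up to $t=7$. The solution follows the first branch. If $s\ne0$, the pair is held.

If $m(R_*-1)=\eta$, then \eqref{eq:m} touches the cohesion boundary at one instant. It still defines a classical continuation.

If $m(R_*-1)<\eta$, then $\rho$ reaches $R_*-\eta$ with positive speed, at a time that tends to $t_*+\pi/\omega$ as $\nu,\eta\to0$. Afterwards $\ddot\rho+K_2\dot\rho\ge0$ as long as $x_2<30$, so the gap keeps growing. The solution follows the second branch, and the pair is split.

In all three cases a classical solution exists when $s\ne0$, which proves feasibility. When $s=0$ we have $m=0$, so the pair is split if $\eta>0$.

\emph{Proof of (a).} For $\xi\in[1,p_b-1]$, the factors $\xi-2/17$ and $p_b-\xi$ are at least $15/17$ and sum to $2/b$. Thus $Z_b(\Xi)\le-15/34$, and \eqref{eq:phase} gives $\rho(\tau_2)<0$. By \eqref{eq:convex}, $\rho$ then crosses zero with positive speed. Hence $m<0$ and the pair is split.

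\emph{Proof of (b).} Write $\Xi\equiv1/17+e\pmod{p_b}$ with $|e|<1/200$. Then
\[
Z_b(\Xi)=\tfrac1{34}-\tfrac{17}2e^2>0.029,\quad Z_b'(\Xi)^2=289e^2<0.008 .
\]
By \eqref{eq:phase}, $\rho(\tau_2)\ge a_2^2/40$ and $\dot\rho(\tau_2)^2\le a_2^2/100$. The solution of the linear equation with these data has second derivative at least $1/2$ near the origin. Its local minimum is thus at least $\rho(\tau_2)-\dot\rho(\tau_2)^2\ge a_2^2/80$. Being positive, it coincides with $\rho$ after $\tau_2$, so $m\ge a_2^2/80$. By \eqref{eq:sizes},
\[
m(R_*-1)\ge\frac{a_2^2}{160}\ge\frac1{2560\,\Xi^2}>\eta .
\]
The pair is held.
\end{IEEEproof}

\subsection{The Prior and the Nodes}

\begin{lemma}\label{lem:lower}
For every interval $\Theta\subset\Theta_0$ of positive length there is $y_*>0$, independent of $\nu$ and $\eta$, with the following property. If $0<|y(1)|\le y_*$, the pair is split on a subset of $\Theta$ of measure at least $(1-5\beta)|\Theta|$.
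\end{lemma}

\begin{IEEEproof}
If the pair is not split, Lemma~\ref{lem:engage}(a) gives
\[
\dist(\Xi/p_b,\Zs)<1/p_b\le\beta .
\]
As $\theta$ ranges over $\Theta$, the variable $z=1/p_b$ ranges over an interval of some length $W>0$. The set $\{z:\dist(\Xi z,\Zs)<\beta\}$ has period $1/\Xi$ and density $2\beta$. It therefore meets this interval in measure at most $2\beta(W+1/\Xi)$.

Since $1/\Xi=O(|y(1)|)$, we may choose $y_*$ so that $1/\Xi\le W$. The relative measure in $z$ is then at most $4\beta$. The derivative $dz/db=289/(2(17+b)^2)$ varies by a factor less than $5/4$. So the relative measure in $\theta$ is at most $5\beta$.
\end{IEEEproof}

\begin{lemma}\label{lem:alias}
For every $\mu_0\in(0,\nu]$ there is $B>1$ with the following property. For any $M$ and any $\theta_1,\dots,\theta_M\in\Theta_0$, there are $\mu\in(0,\mu_0]$ and a neighborhood of these points in $\Theta_0$ on which $u\equiv\mu$ holds the pair for all $\eta\in[0,B^{-M}]$.
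\end{lemma}

\begin{IEEEproof}
Dirichlet's theorem \cite{hardy} states that for real $z_1,\dots,z_M$ and an integer $D\ge1$, there is an integer $n\in[1,D^M]$ with $\dist(nz_i,\Zs)\le1/D$ for all $i$.

Let $p_i$ be the period at $\theta_i$, let $q=\Xi(\mu_0)$, and fix $D>200\max_{\Theta_0}p_b$. Taking $z_i=q/p_i$ gives
\[
\dist(nq,p_i\Zs)<1/200\quad\text{for all }i .
\]
These strict inequalities persist near the nodes. The function $\Xi(\mu)$ is continuous and tends to infinity as $\mu\to0$. Hence $\Xi(\mu)=nq+1/17$ for some $\mu\in(0,\mu_0)$, and this value is at most $(q+1)D^M$. Lemma~\ref{lem:engage}(b) applies once $B\ge3600(q+1)^2D^2$ and $1/B$ is below our standing bound on $\eta$.
\end{IEEEproof}

\subsection{Main Theorem Proofs}

\subsubsection*{Choice of the instances}
Decrease $\nu$ so that $7\nu^2\le\varepsilon/2$ and $\nu\le y_*(\Theta_0)$. For the first instance take $\Theta=\Theta_0$. For the second, apply Lemma~\ref{lem:alias} to a single point. This gives a constant control $\mu_1>0$ that holds the pair on a compact interval of positive length, for all small $\eta\ge0$. Take this interval as $\Theta$.

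In either case put $y_*=y_*(\Theta)$. Choose $\sigma$ so small that the right side of \eqref{eq:split} is at least $1-\varepsilon/2$, that
\[
\ell\le\min(\varepsilon/4,\;y_*^2/8),
\]
and that the right side of \eqref{eq:Hbound} below is at most $\varepsilon$. If $\psi$ has compact support, require also that $\psi=0$ on $[9/\sigma,\infty)$. Choose $\mu_0\in(0,\nu]$ with $7\mu_0^2\le\ell$, and take $B$ from Lemma~\ref{lem:alias}. In the second instance, enlarge $B$ so that $\mu_1$ holds the pair on $\Theta$ for $\eta\le1/B$.

For $0\le\eta\le B^{-M}$ we now have three facts.
\begin{itemize}
\item[F1.] For any $M$ nodes, some constant control in $(0,\mu_0]$ has a unique solution with loss at most $2\ell$ at each node.
\item[F2.] If $0<|y(1)|\le y_*$, then $J(u)\ge1-\varepsilon$. For $\eta>0$ this also holds when $y(1)=0$.
\item[F3.] In the second instance, $J(\mu_1)\le2\ell$.
\end{itemize}
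All three hold with room to spare. Lemma~\ref{lem:alias} and \eqref{eq:held} give F1 and F3 with $\ell$ in place of $2\ell$. Lemmas~\ref{lem:engage} and~\ref{lem:lower} give F2 with $(1-\varepsilon/2)^2$ in place of $1-\varepsilon$.

\subsubsection*{Proof of Theorem \ref{thm:value}}
With $\eta=0$, F1 holds for all $M$ and gives (a). Every control has $|y(1)|\le\nu\le y_*$, and feasible controls have $y(1)\ne0$. So F2 gives (b). \hfill$\blacksquare$

\subsubsection*{Proof of Theorem \ref{thm:regret}}
By F3, $I(\mu_1)\le2\ell+7\nu^2\le\varepsilon$. By F1, $\inf I^M\le3\ell$ for every rule. Put $\zeta=y_*^2/2$. If $I^M(u)\le\inf I^M+\zeta$, then
\[
y(1)^2\le\int_0^1u^2\,dt\le3\ell+\zeta<y_*^2 .
\]
Now F2 gives $J(u)\ge1-\varepsilon$. \hfill$\blacksquare$

\subsubsection*{Proof of Theorem \ref{thm:smooth}}
The two proofs just given use only F1--F3, and for $\eta>0$ they cover all controls. This proves (a) and (b) for the detuned system. Fix $M$ and $\eta\in(0,B^{-M}]$. We claim that F1--F3 hold for all $\delta$-smoothings with $\delta$ small. Otherwise one of them fails along a sequence with $\delta_n\to0$. Write $L_n$ and $J_n$ for the corresponding costs.

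Suppose F1 fails. Pass to a subsequence along which the offending $M$-tuples converge, and take a constant control in $(0,\mu_0]$ that holds the pair at the limit nodes. By Lemma~\ref{lem:closure} and uniqueness, its losses at the offending nodes converge to values at most $\ell$. This is a contradiction.

Suppose F2 fails for controls $u_n$. We may assume that $u_n\to u$ weakly, and then $u$ also has $|y(1)|\le y_*$. Lemma~\ref{lem:closure} gives $\liminf L_n(u_n,\theta)\ge L(u,\theta)$ for each $\theta$. By Fatou's lemma,
\[
\liminf J_n(u_n)\ge(1-\varepsilon/2)^2>1-\varepsilon,
\]
again a contradiction.

Finally, Lemma~\ref{lem:closure}, uniqueness and dominated convergence give $J_n(\mu_1)\to J(\mu_1)\le\ell$. So F3 cannot fail either, and (a) and (b) follow.

For (c), the set of controls is weakly compact, $J^M$ is weakly continuous for a smoothed system, and the effort cost is weakly lower semicontinuous. An optimal control therefore exists. The problem is autonomous with free endpoint, so by the Minimum Principle $H^M$ is almost everywhere equal to a constant, namely the minimized Hamiltonian at $t=7$. At that time the costate of $P_0(\cdot,\theta_i)$ is $-\alpha_i$ and all other costates vanish. The effort term, if present, has minimum zero. This proves \eqref{eq:H}. In other words $H^M=\dot Y(7)\ge0$, where
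\[
Y(t)=\sum_i\alpha_i\bigl(1-P_0(t,\theta_i)\bigr).
\]

By optimality and F1, $0\le Y\le3\ell$. Positions and velocities are uniformly bounded, and so are $\psi$ and $\psi'$. Differentiating the equation for $P_0$ thus gives $|\ddot Y|\le\Lambda\sigma^{-2}$, where $\Lambda$ depends only on $\psi$. Taylor's formula on $[7-\sigma^3,7]$ yields
\begin{equation}\label{eq:Hbound}
\dot Y(7)\le3\ell\sigma^{-3}+\tfrac12\Lambda\sigma .
\end{equation}
By \eqref{eq:held} the right side tends to zero with $\sigma$, and $\sigma$ was chosen to make it at most $\varepsilon$. \hfill$\blacksquare$

\end{document}
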